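# Self-Weighting String Averaging for Sparse Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a consistent family of $m$ sparse directed operators. We embed the component-averaged string-averaging scheme of Censor and Segal in a family of schemes in which each string raises its own weight according to its residuals. All these schemes converge under the usual closedness assumption, provided that every operator is used infinitely often and the relaxation parameters stay away from 0 and 2.

For a suitable choice of parameters, each individual operator has residual at least $\varepsilon$ at only $O((1+R^2/\varepsilon^2)\log m)$ iterates. Here $R$ bounds the initial error on the components changed by any one operator. The original scheme can have more than $m/4$ such iterates with $R$ and $\varepsilon$ fixed. If $m$ is a power of two, $R^2\ge 13\varepsilon^2\log_2 m$ and the dimension is unrestricted, our bound is optimal, up to a constant factor, among deterministic methods that evaluate the operators at their iterates.

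For $m$ consistent 1-Lipschitz convex inequalities in at most $b$ variables each, we obtain a subgradient projections method whose averaged iterate violates no inequality by more than $\varepsilon$ after $O(b(1+D/\varepsilon)^2\log m)$ iterations. Here $D$ is the maximum-norm distance from the starting point to a solution.

## 1 Introduction

Let $T_1,\dots,T_m$ be operators on $\mathbb R^n$. The *common fixed point problem* asks for a point of

$$\Omega:=\bigcap_{i=1}^m \operatorname{Fix}T_i. \tag{1}$$

Throughout, $\Omega$ is nonempty and the operators are directed. We are interested in sparse families, in which each operator changes only a small part of the components.

Censor and Segal [11] proposed to apply such operators along $t$ strings in parallel, and then to average each component over those strings that can change it. Their main result, [11, Theorem 18], states that the iterates converge to a point of $\Omega$. It gives no rate. The estimate that Fejér monotonicity supplies for their scheme involves the *sum*, over all strings, of the squared initial errors. This sum grows in proportion to the size of the problem even if each component of the initial error is at most 1. We show that the scheme can really be that slow (Proposition 14).

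Our aim is to replace the sum by a maximum. We introduce a scheme with an exponent $r\ge1$ which, for $r=1$, is the scheme of [11]. Our main result, Theorem 12, proves convergence for every $r$. For $r>1$ it bounds the accumulated (truncated) residuals of the strings by the $\ell^r$ norm of their squared initial errors. The scheme needs no estimate of the distance to $\Omega$, and only strings that share a component exchange information.

With one operator per string, $m\ge4$ and suitable parameters, the theorem gives

$$\#\{k \mid \|T_i(x^k)-x^k\|\ge\varepsilon\}\le 3\Big(1+\frac{2R^2}{\varepsilon^2}\Big)\log_2 m\qquad\text{for every } i. \tag{2}$$

Here $R$ is the largest Euclidean norm of the initial error restricted to the components changed by a single operator. Neither $n$ nor the number of operators sharing a component appears. Theorem 15 gives a lower bound of the same order for all deterministic evaluation methods, when $m$ is a power of two, $R^2\ge13\varepsilon^2\log_2m$ and the dimension is large.

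The iterates counted in (2) may be different for different operators. For Lipschitz convex inequalities, averaging the iterates produces one point that nearly satisfies all of them (Theorem 17).

Section 2 collects the facts on directed operators that we need. Section 3 contains the new scheme, its analysis and the lower bounds. Section 4 treats the convex feasibility problem.

### 1.1 Earlier work

String averaging originates in [7] and component averaging in [9]. Gordon and Gordon [16] combined them in the CARP method, which [11] extended to directed operators. Component-wise weights were studied further by Censor, Elfving, Herman and Nikazad [8] and by Cegielski and Censor [6]. Variable strings, with weights common to all components, appear in Censor and Zaslavski [12] and, recently, in Barshad and Censor [3] and Censor, Nisenbaum and Reich [10]. Zaslavski estimates the number of iterates that fail to be approximate solutions in [22], and treats an abstract version of CARP in [23]. The estimates known to us in this literature depend on the Euclidean size of the whole initial error.

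Gravel and Elser [17] adjust the weights of a component average during the iterations, as a heuristic for nonconvex problems. The closest rigorous results concern *linear* constraints on a given box. The method of Sherman [21], as improved by Jambulapati and Tian [18], needs $O(\varepsilon^{-1}\log m)$ matrix-vector products for normalized data. It uses a quadratic form weighted by the constraints, as does our function $E_k$ below. Its dependence on $\varepsilon$ is better than ours, and we do not improve on it for linear systems. It relies, however, on a bilinear structure that directed operators and nonsmooth inequalities lack. For the maximum of general Lipschitz convex functions, the bounds of Carmon, Jambulapati, Jin and Sidford [5] involve the Euclidean distance to a solution.

Several of our tools are borrowed. Polynomial weights are standard in online learning [13]. Placing new weight at the starting point is the mechanism of dual averaging [20] and of its diagonal version [14]. Our use of Hölder's inequality resembles the pathwise proof of Doob's inequality [1]. The treatment of arbitrary controls adapts an argument of Elsner, Koltracht and Neumann [15]. The lower bound combines a resisting oracle [19] with a halving argument of the kind used in online load balancing [2].

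## 2 Directed operators

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_r$ for the $\ell^r$ norm. The following class, whose members are also called cutters, was investigated by Bauschke and Combettes [4].

**Definition 1.** An operator $T:\mathbb R^n\to\mathbb R^n$ is *directed* if $\langle T(x)-x,\,T(x)-z\rangle\le0$ for all $x\in\mathbb R^n$ and $z\in\operatorname{Fix}T$.

**Definition 2.** We say that $T-I$ is *closed at* 0 if $y^k\to y$ and $T(y^k)-y^k\to0$ imply $T(y)=y$.

**Lemma 3.** *If $T$ is directed, $z\in\operatorname{Fix}T$ and $\lambda\ge0$, then for every $y$,*

$$\|y+\lambda(T(y)-y)-z\|^2\le\|y-z\|^2-\lambda(2-\lambda)\|T(y)-y\|^2. \tag{3}$$

**Proof.** Definition 1 gives $\langle T(y)-y,\,y-z\rangle\le-\|T(y)-y\|^2$. Expand the left-hand side of (3). ■

**Definition 4.** Let $f:\mathbb R^n\to\mathbb R$ be convex with $\{f\le0\}\ne\emptyset$, and select $q(y)\in\partial f(y)$ for each $y$. The *subgradient projector* $\Pi_f$ is given by $\Pi_f(y):=y-f(y)q(y)/\|q(y)\|^2$ if $f(y)>0$, and by $\Pi_f(y):=y$ otherwise.

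**Lemma 5.** *If, in addition, $f$ is 1-Lipschitz, then $f(y)\le\|\Pi_f(y)-y\|$ for all $y$. Moreover, $\Pi_f$ is directed, $\operatorname{Fix}\Pi_f=\{f\le0\}$, and $\Pi_f-I$ is closed at 0.*

**Proof.** If $f(y)>0$, then $0<\|q(y)\|\le1$ and $\|\Pi_f(y)-y\|=f(y)/\|q(y)\|$. This gives the inequality and the fixed point set. Closedness follows from the inequality and the continuity of $f$. Finally, for $f(y)>0$ the point $\Pi_f(y)$ is the orthogonal projection of $y$ onto $\{x\mid f(y)+\langle q(y),x-y\rangle\le0\}$, a half-space that contains $\{f\le0\}$. Hence $\Pi_f$ is directed. ■

## 3 The self-weighting string averaging algorithmic scheme

### 3.1 Strings and sparseness

Let the *strings* $S_1,\dots,S_t$ be nonempty subsets of $\{1,\dots,m\}$ that cover this set. They may overlap. The order in which a string uses its operators may change from one iteration to the next. We take the notion of a void from [11].

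**Definition 6.** An index $j$ is a *void* of $T$ if $(T(x)-x)_j=0$ for all $x$. A *support* of $S_p$ is a set $J_p\subseteq\{1,\dots,n\}$ such that every $j\notin J_p$ is a void of every $T_i$, $i\in S_p$.

Fix supports $J_1,\dots,J_t$ and put

$$I_j:=\{p\mid j\in J_p\},\qquad |x|_p:=\Big(\sum_{j\in J_p}x_j^2\Big)^{1/2}.$$

A support can be enlarged, so we may assume that every $I_j$ is nonempty. An operator is allowed to depend on its void components.

### 3.2 The new algorithm

Each string carries a positive number $a_p^k$, called its *level*. Its *weight* is $u_p^k:=(a_p^k)^{r-1}$.

**Algorithm 7 (Self-weighting string averaging).**

**Initialization:** Choose $x^0\in\mathbb R^n$, $r\ge1$ and $\alpha>0$. Set $a_p^0:=\alpha$ for all $p$.

**Iterative step:** Given $x^k$ and the levels $a_p^k$, proceed as follows.

(i) For each $p$, possibly in parallel, start from $y^0:=x^k$ and perform finitely many steps

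$$y^{l+1}:=y^l+\lambda_l\big(T_{i_l}(y^l)-y^l\big),\qquad i_l\in S_p. \tag{4}$$

Call the end-point $\bar x^{k,p}$, and record

$$\delta_p^k:=\sum_l\lambda_l(2-\lambda_l)\|T_{i_l}(y^l)-y^l\|^2,\qquad d_p^k:=|\bar x^{k,p}-x^0|_p^2. \tag{5}$$

(ii) Update the levels by

$$a_p^{k+1}:=a_p^k\,\max\Big\{\big(1+\delta_p^k/a_p^k\big)^{1/r},\ \big(d_p^k/a_p^k\big)^{1/(2r-1)}\Big\}. \tag{6}$$

(iii) For $1\le j\le n$, set

$$x_j^{k+1}:=x_j^0+\frac{\sum_{p\in I_j}u_p^k\,(\bar x_j^{k,p}-x_j^0)}{\sum_{p\in I_j}u_p^{k+1}}. \tag{7}$$

**Control:** Every operator is used infinitely often.

**Relaxation parameters:** They lie in $[\tau,2-\tau]$, for a fixed $\tau\in(0,1]$.

In (7), each string places its old weight at its end-point and its newly acquired weight at $x^0$. The first term in (6) favors strings with large residuals. The second keeps the iterates from drifting away from $x^0$.

**Remark 8.** For $r=1$ all weights equal 1, and (7) is the ordinary component average. We then recover [11, Algorithm 14], without its bound on the number of inner steps and without almost cyclicity. The relaxation interval is printed as $[0,2]$ in [11], but some restriction is necessary, since zero relaxation parameters leave $x^0$ in place.

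### 3.3 Convergence

We begin with a single string.

**Lemma 9.** *If $z$ is fixed by all operators that string $p$ uses in iteration $k$, then*

$$|\bar x^{k,p}-z|_p^2\le|x^k-z|_p^2-\delta_p^k.$$

**Proof.** Summing (3) along the string gives this inequality with $\|\cdot\|$ in place of $|\cdot|_p$. The components outside $J_p$ do not change, so their contributions cancel. ■

Next, define

$$\theta_p^k:=u_p^k/u_p^{k+1},\qquad g_p^k:=u_p^k\,\delta_p^k+u_p^k(1-\theta_p^k)\,d_p^k. \tag{8}$$

By (6) the levels are nondecreasing in $k$. Hence $0<\theta_p^k\le1$ and $g_p^k\ge\alpha^{r-1}\delta_p^k$.

**Lemma 10.** *Fix $k$ and $p$, omit them from the notation, and write $a':=a_p^{k+1}$. Then:*

*(i) $\theta^2d\le a'$.*

*(ii) $g\ge\frac{r-1}{r}\big((a')^r-a^r\big)$.*

*(iii) $\min\{\delta,a\}\le\frac32\,r\,(a'-a)$, and $\delta>a$ implies $a'>2^{1/r}a$.*

**Proof.** (i) This is a restatement of $(a')^{2r-1}\ge a^{2r-2}d$, which follows from (6).

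(ii) If the first term in (6) attains the maximum, then $(a')^r-a^r=u\delta\le g$. Otherwise equality holds in (i). With $u':=u/\theta=(a')^{r-1}$ we then get

$$g\ge\frac{u(1-\theta)a'}{\theta^2}=\frac{(u'-u)a'}{\theta}\ge(a')^r-a^{r-1}a'.$$

Young's inequality $a^{r-1}a'\le\frac{r-1}{r}a^r+\frac1r(a')^r$ gives the claim.

(iii) We have $(a'/a)^r\ge1+\delta/a$, which proves the second assertion. It also gives

$$r(a'-a)\ge ra\ln(a'/a)\ge a\ln(1+\delta/a)\ge(\ln2)\min\{\delta,a\},$$

and $1/\ln2<3/2$. ■

The role of the squared distance to a point $z$ is played by

$$E_k(z):=\sum_{p=1}^tu_p^k\,|x^k-z|_p^2\ \ge\ \alpha^{r-1}\|x^k-z\|^2. \tag{9}$$

The next lemma shows that the cost of raising a weight depends only on the *initial* error on that string.

**Lemma 11.** *If $z$ is fixed by all operators used in iteration $k$, then*

$$E_{k+1}(z)+\sum_pg_p^k\le E_k(z)+\sum_p(u_p^{k+1}-u_p^k)\,|x^0-z|_p^2. \tag{10}$$

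**Proof.** Put $v^{k,p}:=\theta_p^k\bar x^{k,p}+(1-\theta_p^k)x^0$. Then (7) reads

$$x_j^{k+1}=\frac{\sum_{p\in I_j}u_p^{k+1}v_j^{k,p}}{\sum_{p\in I_j}u_p^{k+1}}. \tag{11}$$

Convexity of the square, applied in each component, yields

$$E_{k+1}(z)=\sum_j\sum_{p\in I_j}u_p^{k+1}(x_j^{k+1}-z_j)^2\le\sum_pu_p^{k+1}|v^{k,p}-z|_p^2.$$

The identity for the squared norm of a convex combination gives

$$u_p^{k+1}|v^{k,p}-z|_p^2=u_p^k|\bar x^{k,p}-z|_p^2+(u_p^{k+1}-u_p^k)|x^0-z|_p^2-u_p^k(1-\theta_p^k)d_p^k.$$

Apply Lemma 9 to the first term on the right and sum over $p$. ■

We can now prove the main result.

**Theorem 12.** *Let $T_1,\dots,T_m$ be directed, let $z\in\Omega$, and let $\{x^k\}$ be generated by Algorithm 7.*

*(i) If every $T_i-I$ is closed at 0, then $\{x^k\}$ converges to a point of $\Omega$.*

*For $r>1$, put $\rho:=(|x^0-z|_p^2)_{p=1}^t$ and*

$$A:=t^{1/r}\alpha+\frac r{r-1}\|\rho\|_r. \tag{12}$$

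*Then the following hold, with or without closedness.*

*(ii) For every $k$, we have $\|(a_p^k)_{p=1}^t\|_r\le A$ and $\|x^k-x^0\|_\infty\le\sqrt A$.*

*(iii) The residuals satisfy*

$$\bigg(\sum_{p=1}^t\Big(\sum_{k=0}^\infty\min\{\delta_p^k,a_p^k\}\Big)^r\bigg)^{1/r}\le\frac32\,rA. \tag{13}$$

*For each $p$, the inequality $\delta_p^k>a_p^k$ holds for at most $r\log_2(A/\alpha)$ indices $k$.*

*In particular, if $r=\max\{2,\log_2t\}$ and $R:=\max_p|x^0-z|_p$, then*

$$A\le2\alpha+4R^2. \tag{14}$$

**Proof.** Write $\rho_p:=|x^0-z|_p^2$ also when $r=1$. Since $E_0(z)=\sum_pu_p^0\rho_p$, summing (10) gives, for all $r\ge1$ and all $K$,

$$E_K(z)+\sum_{k<K}\sum_pg_p^k\le\sum_pu_p^K\rho_p. \tag{15}$$

*Proof of (ii).* Let $a^K:=(a_p^K)_{p=1}^t$. By Lemma 10(ii), (15) and Hölder's inequality,

$$\frac{r-1}r\big(\|a^K\|_r^r-\|a^0\|_r^r\big)\le\sum_p(a_p^K)^{r-1}\rho_p\le\|a^K\|_r^{r-1}\|\rho\|_r.$$

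Since $t^{1/r}\alpha=\|a^0\|_r\le\|a^K\|_r$, we have $\|a^0\|_r^r\le t^{1/r}\alpha\,\|a^K\|_r^{r-1}$. Dividing by $\|a^K\|_r^{r-1}$ gives $\|a^K\|_r\le A$.

Lemma 10(i) now shows that $|v^{k,p}-x^0|_p^2=(\theta_p^k)^2d_p^k\le A$. By (11), $|x_j^{k+1}-x_j^0|\le\sqrt A$ for every $j$.

*Proof of (iii).* By Lemma 10(iii), $\sum_{k<K}\min\{\delta_p^k,a_p^k\}\le\frac32ra_p^K$. Take the $\ell^r$ norm over $p$, use (ii), and let $K\to\infty$. Each index $k$ with $\delta_p^k>a_p^k$ multiplies the level by more than $2^{1/r}$, and the level stays in $[\alpha,A]$. This bounds the number of such indices.

For (14), observe that $t^{1/r}\le2$, $r/(r-1)\le2$ and $\|\rho\|_r\le t^{1/r}R^2$.

*Proof of (i).* The weights are constant if $r=1$, and bounded by (ii) if $r>1$. Thus $u_p^k$ increases to a finite limit $u_p^\infty$. By (9) and (15), $\{x^k\}$ is bounded and $\sum_k\delta_p^k<\infty$ for every $p$.

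Let $x^*$ be a cluster point of $\{x^k\}$, and let $F:=\{i\mid T_i(x^*)=x^*\}$. By closedness there are $\eta_0,\sigma>0$ such that

$$\|T_i(y)-y\|\ge\sigma\quad\text{whenever } i\notin F\text{ and }\|y-x^*\|\le\eta_0. \tag{16}$$

Fix $\eta\in(0,\eta_0]$ and put

$$\Phi_k:=E_k(x^*)+\sum_p(u_p^\infty-u_p^k)\,|x^0-x^*|_p^2.$$

Along a subsequence on which $x^k\to x^*$, we have $\Phi_k\to0$. We can therefore choose $k_0$ such that $\Phi_{k_0}\le\alpha^{r-1}\eta^2$ and $\delta_p^k<\tau(2-\tau)\sigma^2$ for all $p$ and all $k\ge k_0$.

Suppose that $k\ge k_0$ and $\Phi_k\le\alpha^{r-1}\eta^2$. By (9), each string starts within distance $\eta$ of $x^*$. If an inner point $y^l$ is within this distance, then $i_l\in F$, since otherwise (5) and (16) would give $\delta_p^k\ge\tau(2-\tau)\sigma^2$. By Lemma 3, $y^{l+1}$ is then also within distance $\eta$ of $x^*$. So iteration $k$ uses only operators that fix $x^*$, and Lemma 11 with $z=x^*$ gives $\Phi_{k+1}\le\Phi_k$.

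By induction, for all $k\ge k_0$ we have $\|x^k-x^*\|\le\eta$, and only indices from $F$ are used. Every index is used infinitely often, so $x^*\in\Omega$. Since $\eta$ was arbitrary, $x^k\to x^*$. ■

For $r=1$, inequality (15) gives the Fejér estimate $\sum_p\sum_k\delta_p^k\le\|\rho\|_1$. Inequality (13) is its $\ell^r$ counterpart.

**Corollary 13.** *Let $m\ge4$, $t=m$ and $S_i=\{i\}$, and let each string perform one step with $\lambda=1$ per iteration. Given $\varepsilon>0$, take $r=\log_2m$ and $\alpha=\varepsilon^2$. Then (2) holds with $R=\max_i|x^0-z|_i$, for every $z\in\Omega$.*

**Proof.** Here $\delta_i^k=\|T_i(x^k)-x^k\|^2$ and $a_i^k\ge\varepsilon^2$. Each index counted in (2) thus contributes at least $\varepsilon^2$ to the $i$-th inner sum of (13). Apply (14). ■

### 3.4 Sharpness

We first show that no bound like (2) holds for the scheme of [11], even for very sparse linear equations.

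**Proposition 14.** *For every $h\ge1$ there is a system of $m=2^{h+1}-1$ linear equations, solved by $z=(1,\dots,1)$, with at most two unknowns per equation and at most three equations per unknown, that has the following property. Apply Algorithm 7 with $r=1$, $x^0=0$, singleton strings and one unrelaxed orthogonal projection per string. Then one of the hyperplanes is at distance at least $1/6$ from every convex combination of the iterates $x^k$, $k\le2^{h-1}$.*

Here $R^2=2$, while the number of these iterates exceeds $m/4$.

**Proof.** Index the unknowns by the vertices of a complete binary tree of depth $h$ with root $o$. Impose $x_o=1$, and $x_v=x_w$ for every edge $vw$. The support of an equation consists of its unknowns. If $s_v$ is the number of equations containing $x_v$, the iteration is

$$s_v(x_v^{k+1}-x_v^k)=\frac12\sum_{w\sim v}(x_w^k-x_v^k)+\mathbf 1_{\{v=o\}}(1-x_o^k). \tag{17}$$

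The map $x^k\mapsto x^{k+1}$ is affine with nonnegative coefficients, and $x^1\ge x^0=0$. Hence all components are nondecreasing in $k$. By symmetry, $x_v^k$ has a common value $\xi_l^k$ at all vertices of depth $l$.

Summing (17) over all vertices shows that $\sum_vs_vx_v^k$ increases by $1-\xi_0^k\in[0,1]$ in iteration $k$. Therefore $2^h\xi_h^k\le k$. Summing (17) over the vertices of depth less than $l$ gives

$$2^{l-1}(\xi_{l-1}^k-\xi_l^k)\le1-\xi_0^k,\qquad1\le l\le h.$$

It follows that $\xi_0^k-\xi_h^k\le2(1-\xi_0^k)$. For $k\le2^{h-1}$ we conclude that

$$1-x_o^k\ge\tfrac13(1-\xi_h^k)\ge\tfrac13(1-k2^{-h})\ge\tfrac16 .$$

This linear inequality passes to convex combinations. ■

Next we compare (2) with arbitrary methods. An *evaluation method* is given $n$, the supports $J_1,\dots,J_m$ of the single operators, and the numbers $R$ and $\varepsilon$. It starts at $x^0=0$ and computes $x^{k+1}$ as an arbitrary deterministic function of the vectors $T_i(x^l)$, $1\le i\le m$, $l\le k$. Its memory and computation are unrestricted. The algorithm of Corollary 13 is such a method.

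**Theorem 15.** *Let $m=2^h$ with $h\ge1$, let $\varepsilon>0$, and let $R^2\ge13h\varepsilon^2$. There are a dimension $n$ and sets $J_1,\dots,J_m$ with the following property. For every evaluation method there exist directed operators $T_1,\dots,T_m$ such that:*

*(i) each $T_i-I$ is closed at 0, has zero components outside $J_i$, and depends only on the components in $J_i$;*

*(ii) some $z\in\Omega$ satisfies $\max_i|z|_i\le R$;*

*(iii) for some $i$,*

$$\#\{k\mid\|T_i(x^k)-x^k\|\ge\varepsilon\}\ge\Big\lfloor\frac{R^2}{13\varepsilon^2}\Big\rfloor\log_2m.$$

**Proof.** Put $\kappa:=\lfloor R^2/(13\varepsilon^2)\rfloor\ge h$, $L:=m\kappa h$ and $\beta:=\sqrt2\,\varepsilon$. The operators play a knockout tournament, in which a match is won by being violated $\kappa$ times. The solution is chosen afterwards, so that winning a match adds little to $|z|_i$.

*The variables.* Identify $1,\dots,m$ with the leaves of a complete binary tree of depth $h$. A point of $\mathbb R^n$ consists of a block $y_i\in\mathbb R^{2L}$ for every leaf $i$, and of a scalar $c_\nu$ and a block $w_\nu\in\mathbb R^{2L}$ for every inner node $\nu$. The set $J_i$ consists of the components of $y_i$ and those belonging to the $h$ ancestors of $i$. Let $\sigma_{i\nu}$ be $1$ if $i$ lies in the left subtree of its ancestor $\nu$, and $-1$ otherwise.

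*The answers.* Initially all inner nodes are undecided, and each leaf is regarded as the winner of itself. Let $\nu(i)$ denote the lowest ancestor that $i$ has not won so far. In round $k$ the method presents $x^k$. For each $i$ we answer with the orthogonal projection of $x^k$ onto a half-space, chosen as follows.

If the restriction of $x^k$ to $J_i$ occurred in an earlier round, we reuse the half-space of that round. Otherwise we choose a unit vector $v\in\mathbb R^{2L}$ orthogonal to $y_i(x^0),\dots,y_i(x^k)$ and to all vectors chosen earlier for $i$. With $\nu=\nu(i)$, we then *issue* to $i$ the half-space

- (a) $\{\sigma_{i\nu}c_\nu+\langle v,y_i\rangle\ge\beta\}$, if $\nu$ is undecided and $\sigma_{i\nu}c_\nu(x^k)\le0$;
- (b) $\{\langle e_\nu,w_\nu\rangle\ge\beta\}$, if $\nu$ is decided and $\langle e_\nu,w_\nu(x^k)\rangle\le0$, where $e_\nu$ is defined below;
- (c) $\{\langle v,y_i\rangle\ge\varepsilon/\sqrt L\}$, in all other cases.

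The point $x^k$ lies outside the half-space in each case. In cases (a) and (b) its distance from the half-space is at least $\varepsilon$.

At the end of the round, consider each undecided node $\nu$ at which some leaf has been issued $\kappa$ half-spaces of type (a). We declare one such leaf the winner of $\nu$, and choose a unit vector $e_\nu$ orthogonal to $w_\nu(x^0),\dots,w_\nu(x^k)$. The winner of $\nu$ is always the winner of one of its children. We stop when the root is decided, or after $L$ rounds. The dimension $2L$ permits all these choices.

*Claim.* Suppose that, in some round, all leaves of the subtree rooted at $\nu$ use half-spaces of type (c). Then $\nu$ already has a winner, and the half-space used by the winner was issued after it won $\nu$.

The claim is trivial for a leaf. Let $\nu$ be an inner node, and assume the claim for its children. Their winners $i$ and $i'$ then use half-spaces issued after they won these children. The present values of $c_\nu$ and $w_\nu$ equal their values at both times of issue, because these components belong to $J_i\cap J_{i'}$.

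If both half-spaces had been issued while $\nu$ was undecided, the failure of (a) would give $\sigma_{i\nu}c_\nu>0$ and $\sigma_{i'\nu}c_\nu>0$. This is impossible. So $\nu$ is decided, say in favor of $i$, and at least one of the two half-spaces was issued after the decision.

Suppose that the half-space of $i$ was issued before the decision. Then $\langle e_\nu,w_\nu\rangle=0$, by the choice of $e_\nu$. The half-space of $i'$ was issued after the decision, with $\nu(i')=\nu$, so it is of type (b). This contradiction proves the claim.

*The count.* If the root is decided, its winner has been issued $\kappa$ half-spaces of type (a) at each of $h$ nodes, in distinct rounds. If it is not, the claim shows that in each of the $L=m\kappa h$ rounds some leaf uses a half-space of type (a) or (b). In both cases some leaf has residual at least $\varepsilon$ in at least $\kappa h$ rounds.

*The solution.* For a decided node $\nu$ with winner $i$, let $c_\nu(z):=\sigma_{i\nu}\beta$ and $w_\nu(z):=\beta e_\nu$. For an undecided node let both be zero. Let $y_i(z)$ be the combination of the orthonormal vectors $v$ chosen for $i$ with these coefficients:

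- $2\beta$, for half-spaces of type (a) at a node that $i$ has not won;
- $\varepsilon/\sqrt L$, for half-spaces of type (c);
- $0$, otherwise.

Then $z$ lies in every issued half-space. Indeed, for type (a) we have $\sigma_{i\nu}c_\nu(z)=\beta$ if $i$ won $\nu$, and $\sigma_{i\nu}c_\nu(z)+2\beta\ge\beta$ otherwise. Types (b) and (c) are immediate.

For each $i$, the coefficient $2\beta$ occurs at one node only, and hence at most $\kappa$ times. Therefore

$$|z|_i^2\le2h\beta^2+4\kappa\beta^2+\varepsilon^2=(4h+8\kappa+1)\varepsilon^2\le13\kappa\varepsilon^2\le R^2.$$

*The operators.* Let $Q_i$ be the intersection of the half-spaces issued to $i$. It contains $z$. If a half-space was issued for the restriction of $x$ to $J_i$, let $T_i(x)$ be the projection of $x$ onto it. Otherwise let $T_i(x)$ be the projection of $x$ onto $Q_i$.

Points of the first kind lie outside their half-spaces, so $\operatorname{Fix}T_i=Q_i$. Since $T_i(x)$ is always the projection of $x$ onto a closed convex superset of $Q_i$, the operator is directed. At points of the first kind the residual takes finitely many positive values, and elsewhere it equals the distance to $Q_i$. Hence $T_i-I$ is closed at 0. All the sets involved constrain only components in $J_i$, which completes (i).

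The method is deterministic, so on these operators it reproduces the rounds described above. This proves (iii). ■

The supports in this construction are large, although each contains only a fraction $O(m^{-1}\log m)$ of the components. Theorem 15 does not assert optimality for supports of a fixed size.

## 4 Special case: The convex feasibility problem

Consider a consistent system of inequalities

$$f_i(x)\le0,\qquad i=1,\dots,m, \tag{18}$$

where each $f_i:\mathbb R^n\to\mathbb R$ is convex and Lipschitz. We scale the functions so that they are 1-Lipschitz. Distance functions to closed convex sets are included, and their subgradient projectors are the orthogonal projections.

Let $J_p$ contain all variables on which some $f_i$, $i\in S_p$, depends. The other components of the subgradients vanish, so $J_p$ is a support. Put $b:=\max_p|J_p|$.

**Algorithm 16 (Self-weighting subgradient projections).**

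**Initialization:** Choose $x^0\in\mathbb R^n$, a tolerance $\varepsilon>0$ and an integer $N\ge\max_p|S_p|$. Set $r:=\max\{2,\log_2t\}$ and $\alpha:=b\varepsilon^2$.

**Iterative step:** Perform the step of Algorithm 7 with $T_i=\Pi_{f_i}$. Every string uses each of its operators at least once and makes at most $N$ steps.

**Output after $K$ iterations:** $\hat x^K:=\frac1K\sum_{k=0}^{K-1}x^k$.

**Theorem 17.** *The iterates of Algorithm 16 converge to a solution of (18). Let $z$ be any solution and let $D:=\|x^0-z\|_\infty$. Then*

$$\max_{1\le i\le m}f_i(\hat x^K)\le\varepsilon\qquad\text{whenever}\qquad K\ge\frac{64N}{\tau}\,b\Big(1+\frac D\varepsilon\Big)^2\max\{2,\log_2t\}. \tag{19}$$

**Proof.** Convergence follows from Lemma 5 and Theorem 12(i).

Fix $i$ and a string $S_p$ containing it, and put $\gamma:=\sqrt{2N/\tau}$. In iteration $k$, write $e_l:=\|T_{i_l}(y^l)-y^l\|$, and let $l^*$ be a step at which $i$ is used. For $\lambda\in[\tau,2-\tau]$ we have $\max\{1,\lambda\}^2\le(2/\tau)\lambda(2-\lambda)$. The Lipschitz property, Lemma 5 and the Cauchy–Schwarz inequality therefore give

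$$f_i(x^k)\le f_i(y^{l^*})+\|y^{l^*}-x^k\|\le\sum_{l\le l^*}\max\{1,\lambda_l\}\,e_l\le\gamma\sqrt{\delta_p^k}.$$

By Lemma 9, Theorem 12(ii) and the inequality $\rho_p\le A$,

$$\sqrt{\delta_p^k}\le|x^k-z|_p\le\sqrt{bA}+\sqrt A\le2\sqrt{bA}.$$

We use this bound for the at most $r\log_2(A/\alpha)$ indices $k$ with $\delta_p^k>a_p^k$. For the remaining indices we use (13) and the Cauchy–Schwarz inequality. By convexity of $f_i$,

$$f_i(\hat x^K)\le\gamma\bigg(\sqrt{\frac{3rA}{2K}}+\frac{2r\sqrt{bA}\,\log_2(A/\alpha)}{K}\bigg). \tag{20}$$

Put $Q:=1+D/\varepsilon$ and $\xi:=rbQ^2/K$. Since $R^2\le bD^2$, (14) gives $A\le4b\varepsilon^2Q^2$. Hence $\log_2(A/\alpha)\le2\log_2(2Q)\le4Q$, and (20) yields

$$f_i(\hat x^K)\le\varepsilon\gamma\big(\sqrt{6\xi}+16\xi\big).$$

The condition on $K$ in (19) says that $\xi\le1/(32\gamma^2)$. Since $\gamma\ge1$, both $\gamma\sqrt{6\xi}$ and $16\gamma\xi$ are at most $1/2$. ■

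With singleton strings and $N=\tau=1$, this gives $O(b(1+D/\varepsilon)^2\log m)$ iterations. Each iteration uses one value and one subgradient of every function, and $D$ need not be known. On the system of Proposition 14, written with distance functions, Algorithm 16 reaches any fixed tolerance $\varepsilon<1/6$ in $O(\log m)$ iterations. With the same strings and relaxation parameters, the method of [11, Algorithm 21] needs more than $m/4$ iterations, however its iterates are averaged.

**Remark 18.** For some sparsity patterns the dependence on the size of the problem disappears. Suppose that each string follows a prescribed schedule of steps and relaxation parameters, and that its subgradient selections depend only on the components in its support. Call two strings adjacent if their supports meet, and let $t_K$ be the largest number of strings within graph distance $K$ of one string.

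By induction on $k$, deleting all strings at distance more than $K$ from $S_p$ changes neither $a_q^k$ nor the components of $x^k$ in $J_q$, for any $S_q$ within distance $K-k$ of $S_p$. We may therefore apply the preceding proof to the remaining subsystem. It shows that (19) holds, for a given $K$, with $t_K$ in place of $t$ both there and in the choice of $r$.

For singleton strings arising from a fixed stencil on a grid of fixed dimension, $t_K$ is bounded by a polynomial in $K$. The number of iterations needed is then independent of the size of the grid.
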